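# Strong R-quasiconjugate duality for quasiconvex optimization: a classification of feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The R-quasiconjugate gives a dual problem without extra parameters for the minimization of an R-evenly quasiconvex function over a convex set. Suzuki proved that there is no duality gap in $\mathbb R^n$ if the function is continuous, the set is compact, and the optimal value lies strictly between the infimum and the supremum of the function.

We determine the convex sets on which no R-evenly quasiconvex function of a given regularity has a gap. In every real Banach space, one weak compactness condition is necessary and sufficient for both continuous and upper semicontinuous functions. In $\mathbb R^n$ it says that the nonzero recession directions of the set are interior to its conical hull. A stronger condition characterizes the existence of dual solutions for these functions when the optimal value is below the supremum. We also classify the feasible sets for lower semicontinuous functions in $\mathbb R^n$, and for functions without semicontinuity in every real Banach space. Finally, for upper semicontinuous quasiconvex functions, we find the points at which the R-quasi-subdifferential optimality condition is valid for all convex feasible sets.

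**Keywords:** quasiconvex optimization, R-quasiconjugate, strong duality, evenly convex set, optimality condition

## 1 Introduction

Conjugates of general quasiconvex functions usually carry an extra scalar variable [5, 7]. The R-quasiconjugate of Thach [11] has none. It is adapted to R-evenly quasiconvex functions, whose level sets are intersections of open halfspaces $\{x:\langle v,x\rangle<-1\}$; see also [8, 9].

Consider the problem $(P)$ of minimizing such a function $f$ over a convex set $A\subset\mathbb R^n$. For upper semicontinuous (usc) $f$, Yasunaka and Suzuki [12] recover the optimal value from two dual problems, $(D)_0$ and $(D)_{-1}$. Suzuki [10, Theorem 10] showed that $(D)_{-1}$ alone suffices if $f$ is continuous, $A$ is compact, and $\inf f<\inf_A f<\sup f$. To our knowledge, this is the best available result for this question. It does not cover unbounded sets or discontinuous functions, and it does not provide a dual solution.

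In this paper, we replace these sufficient conditions by necessary and sufficient ones. For each of the following classes of R-evenly quasiconvex functions, we find all convex sets $A$ on which every member of the class satisfies strong duality with $(D)_{-1}$.

- For continuous and for usc functions on a Banach space, the answer is a weak compactness condition (Theorem 3). A variant of it characterizes dual attainment when $\inf_Af<\sup f$ (Theorem 4).
- For lower semicontinuous (lsc) functions on $\mathbb R^n$, the answer is a condition on $\operatorname{conv}(A\cup\{0\})$ and its exposed faces (Theorem 5).
- For arbitrary functions on a Banach space of dimension at least three, $\operatorname{conv}(A\cup\{0\})$ must be a compact segment, or a closed slab with $0$ in its interior. Halfspaces and the whole space count as slabs here. Dimensions one and two are also settled (Theorem 6).

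The closest geometric antecedent is Klee's work on maximal separation theorems in $\mathbb R^n$ [6]. It builds on the asymptotes and continuous convex sets of Gale and Klee [4]; see [3] for reflexive spaces. Theorems 5 and 6 are modelled on Klee's results on open separation, and use conditions and test sets of the same kind. The difference is that our separating hyperplanes must miss the origin, and our counterexamples must be R-evenly convex. This changes the answers. For example, when $n\ge2$, a halfspace with $0$ on its boundary fails even for continuous functions.

Section 2 contains notation and earlier results. Section 3 proves the duality theorems and an optimality condition. Section 4 collects the classification in $\mathbb R^n$ and gives examples.

## 2 Preliminaries

Let $X\ne\{0\}$ be a real Banach space with dual $X^*$. For $v\in X^*$ and $t\in\mathbb R$, write $[v<t]=\{x:\langle v,x\rangle<t\}$, and similarly for other relations. For $f:X\to[-\infty,\infty]$, write $\operatorname{lev}(f,\diamond,\alpha)=\{x:f(x)\diamond\alpha\}$. For a nonempty convex set $M$, let $M^\infty$ be the recession cone of $\operatorname{cl}M$. Its normal cone at $x\in M$ is $N_M(x)=\{v:\langle v,y-x\rangle\le0\ \forall y\in M\}$.

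A set $L$ is *shady* if $tL\subset L$ for all $t\ge1$. It is *R-evenly convex* if it is the intersection of a family of sets $[w<-1]$ with $w\in X^*$. This includes $X$ and $\emptyset$. A function $f$ is *R-evenly quasiconvex* if $\operatorname{lev}(f,\le,\alpha)$ is R-evenly convex for every $\alpha\in\mathbb R$. The R-quasiconjugate and the R-quasi-subdifferential [11] are
$$f^R(v)=-\inf\{f(x):\langle v,x\rangle\ge-1\},\qquad \partial^Rf(x)=\{v:\langle v,x\rangle=-1,\ -f^R(v)\ge f(x)\}.$$

Throughout, $A\subset X$ is nonempty and convex. Put
$$C=[0,1]A=\operatorname{conv}(A\cup\{0\}),\qquad A^\circ=\{v:A\subset[v\ge-1]\},\qquad A^+=\{v\ne0:A\subset[v\ge0]\}.$$
The last two sets do not change if $A$ is replaced by $C$. We study
$$(P)\ \begin{cases}\text{minimize } f(x),\\ \text{subject to } x\in A,\end{cases}\qquad\qquad (D)_{-1}\ \begin{cases}\text{minimize } f^R(v),\\ \text{subject to } v\in A^\circ.\end{cases}$$
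The constraint $v\in A^\circ$ is written $(v,-1)\in-\operatorname{epi}\delta_A^*$ in [10]. Clearly $\operatorname{val}(P)\ge-\operatorname{val}(D)_{-1}$. As in [10], *strong duality* means equality here, with no attainment implied. We call $(P)$ *nondegenerate* if $\inf_Xf<\operatorname{val}(P)<\sup_Xf$.

**Theorem 1** ([10, Theorem 10]). *Let $X=\mathbb R^n$. If $f$ is continuous and R-evenly quasiconvex, $A$ is compact, and $(P)$ is nondegenerate, then strong duality holds.*

Besides the usual separation theorems, we use two classical results.

**Theorem 2.**

*(i) [1] For a nonempty closed convex set $M\subset X$, the points of $M$ at which some nonzero $v\in X^*$ attains its infimum over $M$ are dense in the boundary of $M$.*

*(ii) [2] A proper lsc convex function on $X$ is subdifferentiable on a dense subset of its domain.*

We say that $v$ *R-separates* $L$ from $A$ if $v\in A^\circ$ and $L\subset[v<-1]$. The empty set is R-separated by $v=0$. If $L\subset[v<t]$ and $A\subset[v\ge t]$ with $t<0$, then $v/|t|$ R-separates $L$ from $A$. If $v$ R-separates $\operatorname{lev}(f,<,\alpha)$ from $A$, then $-f^R(v)\ge\alpha$.

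The following facts are elementary; compare [8, 9].

**Lemma 1.** *Let $L$ be a nonempty convex set.*

*(i) If $\operatorname{dist}(L,C)>0$, then $L$ can be R-separated from $A$.*

*(ii) If $L$ is closed and shady and $0\notin L$, then $L$ is R-evenly convex.*

*(iii) If $L\neq X$ is R-evenly convex, then $L$ is shady and $0\notin\operatorname{cl}L$. Moreover, $tx\in L$ and $(x,z]\subset L$ whenever $x\in\operatorname{cl}L$, $z\in L$ and $t>1$.*

*Proof.* For (i), strong separation gives $v$ and $t$ with $\sup_Lv<t<\inf_Cv\le0$. For (ii), let $x\notin L$. The compact segment $[0,x]$ misses $L$, so (i) applies with $A=\{x\}$. The assertions in (iii) hold for each set $[w<-1]$ and pass to intersections. ∎

In particular, an R-evenly convex set misses $A$ if and only if it misses $C$. For R-evenly quasiconvex $f$ we have $f(0)=\sup_Xf$ and $\inf_Af=\inf_Cf$.

Let $\mathcal F$ be the class of all R-evenly quasiconvex functions on $X$. Let $\mathcal F_{usc}$, $\mathcal F_{lsc}$ and $\mathcal F_c$ consist of its usc, lsc, and real-valued continuous members. We call $A$ *admissible* for a class if strong duality holds for every $f$ in that class.

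**Lemma 2.** *The set $A$ is admissible for $\mathcal F$ (respectively $\mathcal F_{lsc}$) if and only if every (respectively every closed) R-evenly convex set disjoint from $A$ can be R-separated from $A$. If $A$ is not admissible, then some nondegenerate problem in the class has a gap.*

*Proof.* For sufficiency, R-separate $\operatorname{lev}(f,\le,\alpha)$ from $A$ for each real $\alpha<\operatorname{val}(P)$.

Conversely, suppose that $L$ is R-evenly convex, misses $A$, and cannot be R-separated from $A$. Choose $w$ with $L\subset[w<-1]$. Then $w\notin A^\circ$, so $A$ meets $[w<-1]$. Let $f=-1$ on $L$, $f=0$ on $[w\le-1]\setminus L$, and $f=1$ elsewhere. Then $f\in\mathcal F$, $f$ is lsc if $L$ is closed, and $\operatorname{val}(P)=0$. For every $v\in A^\circ$, the set $[v\ge-1]$ meets $L$. Hence $-\operatorname{val}(D)_{-1}=-1$. ∎

## 3 Strong duality and optimality conditions

### 3.1 For continuous and usc objective functions

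Call a sequence $(a_k)$ in $C$ *critical* if $\langle v,a_k\rangle\to0$ for some $v\in A^+$. Consider the following conditions.

- **(W)** Every critical sequence has a weakly convergent subsequence.
- **(W₀)** Every critical sequence converges weakly to $0$.

Both hold if $0\in\operatorname{int}A$, since then $A^+=\emptyset$. Condition (W) also holds if $A$ is relatively weakly compact, by the Eberlein–Šmulian theorem.

**Lemma 3.** *Let $U$ be an open convex set disjoint from $C$. Suppose that a convex set $L\subset U$ cannot be R-separated from $A$. Then there are $v\in A^+$ and $a_k\in C$ such that*
$$U\subset[v<0],\qquad \operatorname{dist}(a_k,L)\to0,\qquad \langle v,a_k\rangle\to0.$$

*Proof.* The set $L$ is nonempty. Choose $v\ne0$ and $t$ with $U\subset[v<t]$ and $C\subset[v\ge t]$. We have $t\le0$ because $0\in C$, and $t<0$ would give an R-separation. So $t=0$. By Lemma 1(i), there are $a_k\in C$ with $\operatorname{dist}(a_k,L)\to0$. Finally, $0\le\langle v,a_k\rangle\le\|v\|\operatorname{dist}(a_k,L)$. ∎

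The first step of the next proof is a standard argument from the theory of weak compactness.

**Lemma 4.** *Suppose that a sequence in $X$ has no weakly convergent subsequence. Then there are a subsequence $(b_k)$, a functional $w\in X^*$, and a convex $1$-Lipschitz function $g:X\to(0,\infty)$ such that $g(b_k)\to0$ and $\langle w,b_k\rangle\le-3$ for all $k$.*

*Proof.* We first find a subsequence for which the sets $B_k=\operatorname{cl}\operatorname{conv}\{b_j:j\ge k\}$ have empty intersection. If the sequence is unbounded, the uniform boundedness principle gives $\xi\in X^*$ and a subsequence with $\langle\xi,b_k\rangle\to\infty$. This subsequence works.

If the sequence is bounded, choose countably many $\xi_i\in X^*$ that separate the points of its closed linear span. Pass to a subsequence along which each $\langle\xi_i,b_k\rangle$ converges. Then $\bigcap_kB_k$ has at most one point. If it has a point $x$, then $(b_k)$ does not converge weakly to $x$. So $\langle\xi,b_k\rangle\ge\langle\xi,x\rangle+1$ along a further subsequence, for some $\xi\in X^*$. For that subsequence the intersection is empty.

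After dropping finitely many terms we have $0\notin B_1$, and strong separation gives $w$. Put
$$g(x)=\sum_{k\ge1}\frac{2^{-k}}{1+\max_{j\le k}\|b_j\|}\operatorname{dist}(x,B_k).$$
The series converges because $\operatorname{dist}(x,B_k)\le\|x\|+\|b_k\|$. The function $g$ is convex, $1$-Lipschitz and positive. Since $b_j\in B_k$ for $k\le j$, we have $g(b_j)\le\sum_{k>j}2^{1-k}\to0$. ∎

**Theorem 3.** *The following statements are equivalent:*

*(i) $A$ satisfies (W);*

*(ii) $A$ is admissible for $\mathcal F_{usc}$;*

*(iii) strong duality holds for every $f\in\mathcal F_c$ for which $(P)$ is nondegenerate.*

*If (W) fails, there is $f\in\mathcal F_c$ with*
$$-\operatorname{val}(D)_{-1}=\inf_Xf=-1,\qquad \operatorname{val}(P)=0,\qquad \sup_Xf=1.$$

*Proof.* Assume (i). Let $f\in\mathcal F_{usc}$, and let $\alpha<\beta<\operatorname{val}(P)$ be real. Put $L=\operatorname{lev}(f,\le,\alpha)$ and $U=\operatorname{lev}(f,<,\beta)$. The set $U$ is open and convex, contains $L$, and misses $C$.

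Suppose that $L$ cannot be R-separated from $A$, and take $v$ and $(a_k)$ from Lemma 3. By (W), a subsequence converges weakly to some $x$. Then $\langle v,x\rangle=0$. Also $x\in\operatorname{cl}L$, since $\operatorname{cl}L$ is weakly closed. Lemma 1(iii) now gives $2x\in L\subset[v<0]$, a contradiction. Hence $-\operatorname{val}(D)_{-1}\ge\alpha$, and (ii) follows.

Clearly (ii) implies (iii). It remains to prove the last assertion.

Let $(a_k)$ be critical for $v\in A^+$ and have no weakly convergent subsequence. Apply Lemma 4 to $(a_k/2)$ to obtain $b_k$, $w$ and $g$. After scaling $v$, choose $u\in X$ with $\|u\|\le1$ and $\langle v,u\rangle=1$. Define
$$h(x)=\max\Big\{-1,\ \frac{2\min\{\langle v,x\rangle,0\}}{g(x)},\ \min\{1,1+\langle w,x\rangle\}\Big\},\qquad f(x)=\min_{0\le t\le1}h(tx).$$
For $\alpha<0$, the $\alpha$-level set of the middle term is the convex set $\{x:2\langle v,x\rangle-\alpha g(x)\le0\}$. For $\alpha\ge0$ it is $X$. Thus $h$ is continuous and quasiconvex, with $-1\le h\le1=h(0)$.

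The function $f$ is continuous because $[0,1]$ is compact, and $-1\le f\le1=f(0)$. For $\alpha<1$,
$$\operatorname{lev}(f,\le,\alpha)=[1,\infty)\operatorname{lev}(h,\le,\alpha).$$
This set is convex, closed and shady, and it misses $0$. So $f\in\mathcal F_c$ by Lemma 1(ii). We have $f\ge0$ on $[v\ge0]\supset C$, and $f(b_k)\le h(b_k)=0$. Therefore $\operatorname{val}(P)=0$.

Put $s_k=2\langle v,b_k\rangle+g(b_k)$ and $c_k=b_k-s_ku$. Then $s_k\to0$, and
$$\langle v,c_k\rangle=-\big(\langle v,b_k\rangle+g(b_k)\big),\qquad g(c_k)\le g(b_k)+s_k=-2\langle v,c_k\rangle .$$
Also $\langle w,c_k\rangle\le-2$ for large $k$. Hence $f(c_k)=h(c_k)=-1$ for large $k$.

Let $\xi\in A^\circ$. Since $2b_k\in C$, we have $\langle\xi,c_k\rangle\ge-\frac12-s_k\|\xi\|\ge-1$ for large $k$. Thus $-f^R(\xi)=-1$ for every $\xi\in A^\circ$. ∎

In particular, every nonempty bounded convex subset of a reflexive space is admissible for $\mathcal F_{usc}$. In a nonreflexive space, the unit ball of $\ker v$, with $v\ne0$, violates (W).

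Next we characterize the existence of dual solutions.

**Theorem 4.** *The following statements are equivalent:*

*(i) $A$ satisfies (W₀);*

*(ii) for every $f\in\mathcal F_{usc}$ with $\operatorname{val}(P)<\sup_Xf$, there is $v\in A^\circ$ with $\operatorname{val}(P)=-f^R(v)$;*

*(iii) such a $v$ exists for every $f\in\mathcal F_c$ for which $(P)$ is nondegenerate.*

*Proof.* Assume (i), and let $f$ be as in (ii). The set $U=\operatorname{lev}(f,<,\operatorname{val}(P))$ is open and convex and misses $C$. It lies in $\operatorname{lev}(f,\le,\beta)\ne X$ for any $\beta\in(\operatorname{val}(P),\sup_Xf)$. Hence $U\subset[w<-1]$ for some $w$.

If $U$ could not be R-separated from $A$, Lemma 3 with $L=U$ would give a critical sequence with $\limsup_k\langle w,a_k\rangle\le-1$. This contradicts (W₀). So (ii) holds, and (ii) implies (iii).

Suppose that (W₀) fails. Passing to a subsequence, we find $v\in A^+$, $w\in X^*$ and $a_k\in C$ with $\langle v,a_k\rangle\to0$ and $\langle w,a_k\rangle\le-4$. By Lemma 1(ii), the function
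$$f(x)=\max\big\{\min\{\langle v,x\rangle,0\},\ \min\{1,1+\langle w,x\rangle\}\big\}$$
belongs to $\mathcal F_c$. It satisfies $f\ge0$ on $C$, $f(a_k)=0$ and $f(0)=1$.

Choose $u$ with $\langle v,u\rangle=1$, and put $c_k=\frac12a_k-(\langle v,a_k\rangle+\frac1k)u$. Then $f(c_k)<0$ for large $k$, so $(P)$ is nondegenerate with value $0$. Each $\xi\in A^\circ$ satisfies $\langle\xi,c_k\rangle\ge-1$ for large $k$. Hence $-f^R(\xi)<0$, and (iii) fails. ∎

### 3.2 For lsc objective functions

We begin with two necessary conditions that hold in every Banach space.

**Lemma 5.** *If $A$ is admissible for $\mathcal F_{lsc}$, then (W) holds and $C$ is closed.*

*Proof.* Condition (W) follows from Theorem 3. Suppose that $a\in\operatorname{cl}C\setminus C$. Then $[1,\infty)a$ is closed and R-evenly convex, and it misses $C$. It cannot be R-separated from $A$, because $\langle v,a\rangle\ge-1$ for all $v\in A^\circ$. This contradicts Lemma 2. ∎

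For $v\ne0$ with $m_v:=\inf_Cv>-\infty$, put $H_v=[v=m_v]$ and $F_v=C\cap H_v$. Note that $m_v\le0$.

**Theorem 5.** *Let $X=\mathbb R^n$. Then $A$ is admissible for $\mathcal F_{lsc}$ if and only if the following conditions hold, where $v$ ranges over the nonzero vectors with $m_v>-\infty$:*

- **(L1)** *$C$ is closed;*
- **(L2)** *$F_v\ne\emptyset$;*
- **(L3)** *if $d\in F_v^\infty\setminus\{0\}$, then $m_v<0$ and $F_v+\mathbb Rd=H_v$.*

*Proof.* Assume (L1)–(L3). Let $L$ be a nonempty closed R-evenly convex set that misses $C$. By Lemmas 1(i) and 2, we only need to R-separate $L$ from $A$ when $\operatorname{dist}(L,C)=0$.

Choose $v\ne0$ with $L\subset[v\le m_v]$, and choose $a_k\in C$ with $\operatorname{dist}(a_k,L)\to0$. Then $\langle v,a_k\rangle\to m_v$. Also $\|a_k\|\to\infty$, because $C$ and $L$ are closed and disjoint. A cluster point $d$ of $a_k/\|a_k\|$ lies in $C^\infty\cap L^\infty\cap\ker v$. By (L2), $d\in F_v^\infty$. So $m_v<0$ and $F_v+\mathbb Rd=H_v$.

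If $q\in L\cap H_v$, write $q=a+sd$ with $a\in F_v$. Then $q+|s|d\in L\cap F_v$, which is impossible. Hence $L\subset[v<m_v]$, and $v/|m_v|$ R-separates $L$ from $A$.

Conversely, let $A$ be admissible. Lemma 5 gives (L1) and (W).

Suppose that $F_v=\emptyset$. Then $m_v<0$, and $[v\le m_v]$ is a closed R-evenly convex set that misses $C$. A vector that R-separates it from $A$ has the form $cv$ with $c>0$ and $cm_v<-1$. Such a vector is not in $A^\circ$. This contradiction proves (L2).

Let $d\in F_v^\infty\setminus\{0\}$. If $m_v=0$, then $(kd)$ is a critical sequence that violates (W). So we may scale $v$ to make $m_v=-1$.

Suppose that $q\in H_v\setminus(F_v+\mathbb Rd)$. Let $Y$ be a complement of $\mathbb Rd$ in $\ker v$, and put
$$L=\{\sigma q+\tau d+y:\ y\in Y,\ \sigma\ge1,\ \tau\ge0,\ \|y\|^2\le(\sigma-1)\tau\}.$$
This set is closed, and it is convex by concavity of the geometric mean. It is shady because $t(\sigma-1)\le t\sigma-1$ for $t\ge1$. It misses $0$, so it is R-evenly convex. Since $L\cap[v\ge-1]=q+\mathbb R_+d$, it misses $C$.

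Let $w$ R-separate $L$ from $A$. As $d\in C^\infty\cap L^\infty$, we have $\langle w,d\rangle=0$. Hence $w<-1$ on $L+\mathbb Rd$, which contains $[v<-1]$. It follows that $w=cv$ for some $c$. Now $q\in L$ gives $c>1$, whereas $F_v\ne\emptyset$ gives $c\le1$. This contradiction proves (L3). ∎

Compact sets satisfy both (W) and (L1)–(L3). Thus either half of the continuity assumption in Theorem 1 is enough, and nondegeneracy is not needed.

### 3.3 For objective functions without semicontinuity

We return to a general Banach space. For $x\in C$, put $K(x)=\mathbb R_+(C-x)$ and $T(x)=\operatorname{cl}K(x)$. These are convex cones that contain $-x$. If $\langle v,x\rangle=-1$, then
$$v\in A^\circ\iff v\ge0\text{ on }T(x).\tag{1}$$

**Lemma 6.** *Let $A$ be admissible for $\mathcal F$, and let $x\in C\setminus\{0\}$.*

*(i) If $x\notin K(x)$, there is $v\in A^\circ$ with $\langle v,x\rangle=-1$.*

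*(ii) If $v\in A^\circ$, $\langle v,x\rangle=-1$ and $0\ne d\in T(x)\cap\ker v$, then $\ker v\setminus(-\mathbb R_+d)\subset K(x)$.*

*Proof.* (i) The set $(1,\infty)x$ misses $C$. It is R-evenly convex, since it equals $[1,\infty)x\cap[w<-1]$ for any $w$ with $\langle w,x\rangle=-1$. Any $v$ that R-separates it from $A$ satisfies $\langle v,x\rangle=-1$.

(ii) Suppose that $e\in\ker v\setminus(-\mathbb R_+d)$ and $e\notin K(x)$. Either $e$ is a positive multiple of $d$, or $x,d,e$ are linearly independent. In both cases there is $\tau\in X^*$ with $\tau(x)=0$, $\tau(d)=1$ and $\tau(e)>0$. Put $\sigma=-v$ and $y(z)=z-\sigma(z)x-\tau(z)d$. Let $M$ be the set of points at which
$$\sigma\ge1,\qquad \tau\ge0,\qquad \tau^2\le\sigma(\sigma-1),\qquad \|y\|^2\le(\sigma-1)\tau .$$
As in the preceding proof, $M$ is closed, convex and shady. Each set $M\cap[\sigma\le c]$ is bounded, and $M\cap[\sigma=1]=\{x\}$.

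The set $M+\mathbb R_+e$ is closed. Indeed, if $z_k+r_ke$ converges with $z_k\in M$ and $r_k\ge0$, then $\sigma(z_k)$ is bounded, so $z_k$ and $r_k$ are bounded. Passing to a convergent subsequence of $(r_k)$ proves the claim. By Lemma 1(ii), the set
$$L=(M+\mathbb R_+e)\cap[\sigma+\tau>1]$$
is R-evenly convex. It contains $M\setminus\{x\}$. It misses $C$, because $L\cap[v\ge-1]=x+(0,\infty)e$ and $e\notin K(x)$.

Let $w$ R-separate $L$ from $A$. Since $(1,\infty)x\subset L$ and $x\in C$, we have $\langle w,x\rangle=-1$. By (1), $\langle w,d\rangle\ge0$.

Take any $z$ with $\sigma(z)>0$. For large $r>0$, the point $z'=z+rd$ satisfies $\tau(z')>0$ and $\|y(z')\|^2\le\sigma(z')\tau(z')$. Then $x+\varepsilon z'\in M\setminus\{x\}$ for small $\varepsilon>0$. Hence
$$\langle w,z\rangle\le\langle w,z'\rangle<0 .$$
So $w<0$ on $[v<0]$, and $w$ is a positive multiple of $v$. Evaluation at $x$ gives $w=v$. But $x+e\in L$ and $\langle v,x+e\rangle=-1$, a contradiction. ∎

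**Theorem 6.**

*(i) Let $3\le\dim X\le\infty$. Then $A$ is admissible for $\mathcal F$ if and only if $C$ is a compact segment, possibly $\{0\}$, or*
$$C=\{x:\alpha\le\langle v,x\rangle\le\beta\}\quad\text{with } v\ne0,\ \ -\infty\le\alpha<0<\beta\le\infty.\tag{2}$$

*(ii) Let $X=\mathbb R^n$ with $n\le2$. Then $A$ is admissible for $\mathcal F$ if and only if (L1)–(L3) hold and $K(x)$ is closed for every $x\in C\setminus\{0\}$.*

*Proof.* *Sufficiency in (i).* Let $L$ be a nonempty R-evenly convex set that misses $C$. In case (2), $L$ lies in $[v<\alpha]$ or in $[-v<-\beta]$, so it can be R-separated from $A$.

Now let $C=[-\mu x,x]$ with $\mu\ge0$. Choose $w_1,w_2$, both less than $-1$ on $L$, with $\langle w_1,x\rangle\ge-1$ and $\langle w_2,-\mu x\rangle\ge-1$. If $\langle w_1,x\rangle\le0$, then $w_1\in A^\circ$. If $\langle w_2,x\rangle\ge0$, then $w_2\in A^\circ$. Otherwise some convex combination of $w_1$ and $w_2$ vanishes on $C$, and it R-separates $L$ from $A$.

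*Necessity in (i).* By Lemma 5, $C$ is closed and (W) holds. We may assume that $C\ne\{0\}$ and $C\ne X$.

First, $C$ is not a cone. Suppose that it is. Since $X\setminus\{0\}$ is connected, $C$ has a nonzero boundary point. Theorem 2(i) then gives $c\in C\setminus\{0\}$ and $v\in A^+$ with $\langle v,c\rangle=0$. The sequence $(kc)$ violates (W).

Hence there is $x\in C\setminus\{0\}$ with $tx\notin C$ for all $t>1$, that is, $x\notin K(x)$. Lemma 6(i) gives $v_0\in A^\circ$ with $\langle v_0,x\rangle=-1$.

If $C\subset\mathbb Rx$, some nonzero functional vanishes on $C$. Then every sequence in $C$ is critical, so $C$ is a compact segment by (W).

Suppose that $C\not\subset\mathbb Rx$, and define
$$\gamma(z)=\inf\{t\in\mathbb R:z-tx\in T(x)\}.$$
By (1), $\gamma\ge-v_0$. Since $-x\in T(x)$, the epigraph of $\gamma$ is the closed convex cone $\{(z,t):z-tx\in T(x)\}$. Thus $\gamma$ is proper, lsc and sublinear. Moreover, $\gamma(sx)=s$ for $s\in\mathbb R$, and $\gamma\le0$ on $T(x)$.

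The domain of $\gamma$ is not contained in $\mathbb Rx$. By Theorem 2(ii), $\gamma$ has a subgradient $-v$ at some $z\notin\mathbb Rx$. Sublinearity gives $-v\le\gamma$ and $-\langle v,z\rangle=\gamma(z)$. Consequently $\langle v,x\rangle=-1$, and $v\in A^\circ$ by (1). The vector $d=z-\gamma(z)x$ is a nonzero element of $T(x)\cap\ker v$.

Since $\dim\ker v\ge2$ and $K(x)$ is convex, Lemma 6(ii) gives $\ker v\subset K(x)$. So the closed convex set $F=C\cap[v=-1]$ has more than one point. Therefore $K(x')\cap\ker v\ne\{0\}$ for every $x'\in F$, and Lemma 6(ii) gives $\ker v\subset K(x')$ in the same way.

It follows that each line through $x$ in $[v=-1]$ meets $F$ in a nonempty closed interval without endpoints. Hence $F=[v=-1]$. As $C$ is closed and convex, $C+\ker v=C$. So $C=\{z:-1\le\langle v,z\rangle\le\beta\}$ for some $\beta\in[0,\infty]$. If $\beta=0$, then $-v\in A^+$, and $(kd)$ violates (W). This proves (2).

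*Necessity in (ii).* Theorem 5 gives (L1)–(L3). Convex cones in $\mathbb R$ that contain $0$ are closed, so let $n=2$.

Suppose that $x\in C\setminus\{0\}$ and $d\in T(x)\setminus K(x)$. Separating $d$ from $K(x)$ gives $v\ne0$ with $v\ge0$ on $T(x)$ and $\langle v,d\rangle=0$. In particular, $\langle v,x\rangle\le0$.

If $\langle v,x\rangle<0$, normalize $v$ and apply Lemma 6(ii). This gives $d\in K(x)$, a contradiction. If $\langle v,x\rangle=0$, then $d\in\mathbb Rx$. Since $-x\in K(x)$, we obtain $x\in T(x)\setminus K(x)$. This contradicts Lemma 6(i) and (1).

*Sufficiency in (ii).* Let $L$ be a nonempty R-evenly convex set that misses $C$. By Lemma 1, $\operatorname{cl}L$ is R-evenly convex. If it misses $C$, Theorem 5 and Lemma 2 apply.

Otherwise, take $x\in C\cap\operatorname{cl}L$. Then $x\ne0$ and $x\notin L$. So there is $w_0$ with $L\subset[w_0<-1]$ and $\langle w_0,x\rangle=-1$. The convex cone $E=(0,\infty)(L-x)$ lies in $[w_0<0]$. By Lemma 1(iii), it contains $x$ and misses $K(x)$.

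It suffices to find $w$ with $w\ge0$ on $K(x)$ and $w<0$ on $E$. Indeed, such a $w$, normalized by $\langle w,x\rangle=-1$, R-separates $L$ from $A$.

If $w_0\ge0$ on $K(x)$, take $w=w_0$. Otherwise $n=2$, and $K(x)$ meets the line $\ell=[w_0=-1]$ in a nonempty closed interval that does not contain $x$. Let $d$ be the point of this interval nearest to $x$. Define $w$ by $\langle w,d\rangle=0$ and $\langle w,x\rangle=-1$.

The interval $E\cap\ell$ contains $x$ but not $d$. So $w<0$ on $E\cap\ell$, and hence on $E$. Suppose that $z\in K(x)$ and $\langle w,z\rangle<0$. Then $z=\lambda x+\mu d$ with $\lambda>0$. For small $\varepsilon>0$, the point $d+\varepsilon z\in K(x)$ is a positive multiple of a point of the open segment $(x,d)$. This contradicts the choice of $d$. ∎

### 3.4 Optimality conditions

The optimality condition below was obtained in [10, Theorem 11] for nondegenerate problems in $\mathbb R^n$ with an usc, essentially strictly R-evenly quasiconvex objective. We find the exact hypothesis for it, without assuming R-even quasiconvexity.

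**Theorem 7.** *Let $f$ be usc and quasiconvex on $X$, and let $x_0\in X$. The following statements are equivalent:*

*(i) there is $t_0>1$ such that $f(tx_0)<f(x_0)$ for all $t\in(1,t_0)$;*

*(ii) for every convex set $A\ni x_0$, the point $x_0$ minimizes $f$ on $A$ if and only if $0\in\partial^Rf(x_0)+N_A(x_0)$.*

*Proof.* If $v\in\partial^Rf(x_0)$ and $-v\in N_A(x_0)$, then $A\subset[v\ge-1]$. So $x_0$ is a minimizer, whether or not (i) holds.

Assume (i), and let $x_0$ minimize $f$ on $A$. The set $U=\operatorname{lev}(f,<,f(x_0))$ is nonempty, open and convex, and it misses $A$. Choose $v$ and $r$ with $U\subset[v<r]$ and $A\subset[v\ge r]$. Then
$$t\langle v,x_0\rangle<r\le\langle v,x_0\rangle\qquad\text{for } t\in(1,t_0).$$
Hence $\langle v,x_0\rangle=r<0$. So $v/|r|\in\partial^Rf(x_0)$ and $-v/|r|\in N_A(x_0)$.

Suppose that (i) fails. The set $\{t>1:f(tx_0)<f(x_0)\}$ is an interval, so it is empty or its infimum exceeds $1$. Thus $x_0$ minimizes $f$ on $A=[x_0,tx_0]$ for some $t>1$. Every $v\in-N_A(x_0)$ has $\langle v,x_0\rangle\ge0$, so $v\notin\partial^Rf(x_0)$. Hence (ii) fails. ∎

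Under the hypotheses of [10, Theorem 11], the set $U$ above is R-evenly convex and each minimizer $x_0$ lies in $\operatorname{cl}U\setminus U$. Then (i) follows from Lemma 1(iii). The next result therefore extends [10, Theorem 12].

**Corollary 1.** *Let $f$ be usc and quasiconvex, let $S$ be the solution set of $(P)$, and let $\bar x\in S$. If Theorem 7(i) holds at every point of $S$, then $S$ equals each of the sets*
$$S_1=\{x\in A:\partial^Rf(x)\cap\partial^Rf(\bar x)\ne\emptyset\},$$
$$S_2=\{x\in A:\exists v\in\partial^Rf(x),\ \langle v,x-\bar x\rangle=0\},$$
$$S_3=\{x\in A:\exists v\in\partial^Rf(x),\ \langle v,x-\bar x\rangle\le0\}.$$

*Proof.* The inclusions $S_1\subset S_2\subset S_3\subset S$ follow from the definition of $\partial^R$. By Theorem 7, choose $v\in\partial^Rf(\bar x)$ with $-v\in N_A(\bar x)$. Let $x\in S$. Then $\langle v,x\rangle\ge-1$. For $t>1$ near $1$ we have $f(tx)<f(\bar x)$, so $t\langle v,x\rangle<-1$. Thus $\langle v,x\rangle=-1$ and $v\in\partial^Rf(x)$. ∎

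## 4 Classification of feasible sets in $\mathbb R^n$

In finite dimensions, (W) and (W₀) can be read off from the cone $\mathbb R_+A$.

**Proposition 1.** *Let $X=\mathbb R^n$. Then*
$$\text{(W)}\iff A^\infty\setminus\{0\}\subset\operatorname{int}(\mathbb R_+A),\qquad\qquad \text{(W}_0\text{)}\iff\operatorname{cl}C\setminus\{0\}\subset\operatorname{int}(\mathbb R_+A).$$

*Proof.* By separation, a point of $\operatorname{cl}C$ lies outside $\operatorname{int}(\mathbb R_+A)$ if and only if some $v\in A^+$ vanishes at it. The same functionals are bounded below on $A$ and on $C$, so $A^\infty=C^\infty\subset\operatorname{cl}C$.

If $v\in A^+$ vanishes at $d\in C^\infty\setminus\{0\}$, then points $a_k\in C$ with $\|a_k-kd\|\le1/k$ violate (W). Conversely, if a critical sequence has $\|a_k\|\to\infty$, then a cluster point of $a_k/\|a_k\|$ is such a $d$.

If $v\in A^+$ vanishes at $x\in\operatorname{cl}C\setminus\{0\}$, then a sequence in $C$ that tends to $x$ violates (W₀). Conversely, if a critical sequence has $\|a_k\|\ge\varepsilon>0$, then a cluster point of $\varepsilon a_k/\|a_k\|\in C$ is such an $x$. ∎

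We obtain the following classification.

| Objective functions | Property required of every one | Necessary and sufficient condition |
|---|---|---|
| $\mathcal F_c$ or $\mathcal F_{usc}$ | strong duality | $A^\infty\setminus\{0\}\subset\operatorname{int}(\mathbb R_+A)$ |
| $\mathcal F_c$ or $\mathcal F_{usc}$, with $\operatorname{val}(P)<\sup f$ | strong duality with a dual solution | $\operatorname{cl}C\setminus\{0\}\subset\operatorname{int}(\mathbb R_+A)$ |
| $\mathcal F_{lsc}$ | strong duality | (L1)–(L3) |
| $\mathcal F$, $n\le2$ | strong duality | (L1)–(L3), and $K(x)$ closed for $x\in C\setminus\{0\}$ |
| $\mathcal F$, $n\ge3$ | strong duality | $C$ is a compact segment or has the form (2) |

The examples below show that these conditions are different.

**Example 1.** The set $A=\{x\in\mathbb R^2:x_2\ge x_1^2+1\}$ is unbounded and does not contain $0$. Here $A^\infty=\mathbb R_+(0,1)$ and $\mathbb R_+A=\{x:x_2\ge2|x_1|\}$. The set $C$ is closed, and each $F_v$ is nonempty and compact. So $A$ is admissible for $\mathcal F_{usc}$ and $\mathcal F_{lsc}$. It is not admissible for $\mathcal F$, since $K((2,5))$ is not closed.

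**Example 2.** The polyhedron $A=[-1,1]^2\times\mathbb R$ satisfies (W₀). It is not admissible for $\mathcal F_{lsc}$, because the face $\{1\}\times[-1,1]\times\mathbb R$ violates (L3).

**Example 3.** A closed triangle in $\mathbb R^2$ is admissible for $\mathcal F$. No triangle in $\mathbb R^3$ is admissible for $\mathcal F$.

**Example 4.** Let $A=\{(0,2)\}$ and
$$f(x)=\max\{\min\{-x_1,0\},\ \min\{1,1-x_2\}\}.$$
All hypotheses of Theorem 1 hold, and $\operatorname{val}(P)=0$. Every $v\in A^\circ$ has $v_2\ge-\frac12$. So for small $\varepsilon>0$, the set $[v\ge-1]$ contains $(\varepsilon,\frac32)$, where $f<0$. Hence $(D)_{-1}$ has no solution.

In [10, Section 4.3], the hypotheses of Theorem 1 are listed as sufficient for R-separating $\operatorname{lev}(f,<,\operatorname{val}(P))$ from $A$. Example 4 shows that they are not, although Theorem 1 itself is unaffected. Theorem 4 gives the condition on $A$ that is needed.

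## 5 Conclusion

We have determined the convex sets on which $(D)_{-1}$ has no gap for every continuous, every usc, or every R-evenly quasiconvex function on a real Banach space. For lsc functions we have done so in $\mathbb R^n$; in infinite dimensions we proved only the necessary conditions of Lemma 5. For usc functions, we have also characterized dual attainment when the optimal value is below the supremum, and the validity of the R-quasi-subdifferential optimality condition. The duality criteria concern whole classes of objective functions, so an individual problem on a non-admissible set may still have no gap.

## References

[1] Bishop, E., Phelps, R. R.: The support functionals of a convex set. Proc. Sympos. Pure Math. 7, 27–35 (1963)

[2] Brøndsted, A., Rockafellar, R. T.: On the subdifferentiability of convex functions. Proc. Amer. Math. Soc. 16, 605–611 (1965)

[3] Ernst, E., Théra, M., Zălinescu, C.: Slice-continuous sets in reflexive Banach spaces: convex constrained optimization and strict convex separation. J. Funct. Anal. 223, 179–203 (2005)

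[4] Gale, D., Klee, V.: Continuous convex sets. Math. Scand. 7, 379–391 (1959)

[5] Greenberg, H. J., Pierskalla, W. P.: Quasi-conjugate functions and surrogate duality. Cah. Cent. Étud. Rech. Opér. 15, 437–448 (1973)

[6] Klee, V.: Maximal separation theorems for convex sets. Trans. Amer. Math. Soc. 134, 133–147 (1968)

[7] Martínez-Legaz, J. E.: Quasiconvex duality theory by generalized conjugation methods. Optimization 19, 603–652 (1988)

[8] Martínez-Legaz, J. E.: Characterization of R-evenly quasiconvex functions. J. Optim. Theory Appl. 95, 717–722 (1997)

[9] Penot, J.-P.: Duality for radiant and shady programs. Acta Math. Vietnam. 22, 541–566 (1997)

[10] Suzuki, S.: Quasiconjugate duality and optimality conditions for quasiconvex optimization. J. Global Optim. 92, 279–293 (2025)

[11] Thach, P. T.: Diewert-Crouzeix conjugation for general quasiconvex duality and applications. J. Optim. Theory Appl. 86, 719–743 (1995)

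[12] Yasunaka, H., Suzuki, S.: Quasiconjugate dual problems for quasiconvex programming. Linear Nonlinear Anal. 9, 103–113 (2023)
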